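# The Largest Gain from Weight Tying in Sequence Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples one-pass SGD can save by tying the weights of a neuron across $L$ tokens, for sequence single-index targets with information exponent $k\ge3$. Earlier work puts the largest gain at $L^k$. We show that, with tuned learning rates of either sign, the largest gain over binary targets is $\Theta(L^{k+1}/\log^kL)$, while orthogonally decomposable targets never gain more than $O(L^{k-1})$. With positive learning rates and even $k$ there is no polynomial ceiling: an explicit polynomial of degree $k$ has a gain exponential in $L$. The lower bounds hold for discrete SGD on the squared loss, uniformly over learning-rate schedules.

The number of samples that one-pass stochastic gradient descent (SGD) needs to find a hidden direction in Gaussian data is governed by the information exponent [2]. Arnaboldi, Loureiro, Stephan, Krzakala and Zdeborová [1] extended this theory to sequences $X=(X_1,\dots,X_L)$ of tokens in $\mathbb R^d$. To measure what is gained by applying the same weights to every token, they compare a *tied* and an *untied* network,

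$$f_w(X)=\sigma\Big(\frac1{\sqrt L}\sum_{i=1}^L X_i\cdot w\Big),\qquad f_W(X)=\sigma\Big(\frac1{\sqrt L}\sum_{i=1}^L X_i\cdot w_i\Big).$$

For $\sigma(s)=s^2$ the first is linear attention. The *gain* is the ratio of the untied to the tied weak recovery time.

Let $C_k$ be the leading Hermite tensor of the target, with $k\ge2$. Put $u=(1,\dots,1)/\sqrt L$ and $\rho=|C_k\times(u,\dots,u)|/\|C_k\|_{\rm op}\le1$. Theorem 2 of [1] states that the gain is at least of order $\rho^2L^k$, and exactly of this order when $C_k$ is orthogonally decomposable (*odeco*). The authors conclude that the gain is at most of order $L^k$. However, their upper bound covers only odeco tensors, which are exceptional when $k\ge3$. We ask how large the gain can be in general.

**Main results —** Let $k\ge3$.

- For odeco targets the tuned gain is $\rho^2L^{k-1}$, up to logarithms. This is a factor $L$ below the formula of [1], and never exceeds the value suggested by counting parameters.
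- For targets with labels $\pm1$, the gain lies between $\rho^2L$ and $\rho^2L^{k+1}/\log^kL$, up to constants. A permutation-invariant target attains the upper end, including the logarithm.
- These results leave the sign of the learning rate free, as in [1, Appendix C]. If it must be positive and $k$ is even, the gain can be $e^{\Omega(L)}$. When $L$ is a small power of $d$, the tied network can succeed in $O(d^{k-1})$ steps while the untied one needs $\exp(d^{\Omega(1)})$.

**Further related works —** The closest result after [1] is by Waber, Piccolo, Dandi and Krzakala [3]. For an additive teacher over a cyclic orbit and prescribed step sizes, they prove a gain equal to the orbit size, up to logarithms. Orthogonal additive teachers are also analyzed in [4], and polynomial statistical benefits of weight sharing in [5]. Shalev-Shwartz, Shamir and Shammah [6] prove an exponential benefit for fitting a target that combines a low-frequency and a high-frequency part. Our exponential example has a single Hermite degree, as low as four, and the untied network fails even at weak recovery.

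The SGD lower bounds of [2, 7] use the size of the population gradient. Ours also use its direction, in the spirit of the free energy wells of [8]. The upper bound borrows diffusion limits of SGD [9], the Dirichlet-form approach to annealing [10], and the Gaussian rotation argument of Maurey and Pisier [11]. Binary targets come from the $L^1$ duality used in moment matching [12].

## 1 Setting and definitions

We rescale [1] so that the tokens are independent $\mathcal N(0,I_d)$ vectors and all weights are unit vectors. The label is $y=g(z)$, where $z_i=X_i\cdot w_\star$. It may also depend on independent noise.

Let $\mathcal H_j$ be the Hermite tensors and $C_j=\mathbb E[y\,\mathcal H_j(z)]/j!$. The *sequence information exponent* is the least $j\ge1$ with $C_j\neq0$.

**Assumption 1.** The sequence information exponent is $k\ge3$, and $\rho>0$. For some $K\ge k$, we have $\|y\|_p\le Kp^K$ for all $p\ge2$. The activation is locally Lipschitz, satisfies $|\sigma(s)|+|\sigma'(s)|\le K(1+|s|)^K$, and has $\sigma_k:=\mathbb E_{s\sim\mathcal N(0,1)}[\sigma(s)\mathrm{He}_k(s)]\ne0$.

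The constants $c,C>0$, and those in $\asymp$, depend only on $k,K,\sigma$. We define the *potential* and its size by

$$F(x)=\sigma_k\,C_k\times(x,\dots,x),\qquad \lambda=\max_{|x|=1}|F(x)|,$$

so that $\rho=|F(u)|/\lambda$. The norms $\|F\|_p$ refer to the standard Gaussian measure $\nu$ on $\mathbb R^L$.

A target is *isotropic* if $\mathbb E[y^2(zz^\top-I_L)]=0$. Every target with labels $\pm1$ is isotropic.

**The algorithm —** The rows start independent and uniform on the sphere. Each step uses a fresh sample and the loss $\ell=(y-f_W(X))^2$:

$$w_i^{t+1}=\frac{w_i^t-\gamma_t\nabla_{w_i}\ell}{|w_i^t-\gamma_t\nabla_{w_i}\ell|}.$$

The tied weight is updated in the same way. A *schedule* is a deterministic sequence $(\gamma_t)$ of one sign with $|\gamma_t|\le d^{-3/4}$. It may depend on $g$, $L$ and $d$. The cap is far above the usual scale $d^{-k/2}$.

**Definition 1 (Gain).** Let $m_i=w_i\cdot w_\star$. As in [1], the weak recovery time $\tau_\eta$ is the first time that $|m|/\sqrt L\ge\eta$ for the untied network, or that $|w\cdot w_\star|\ge\eta$ for the tied one. Let $n_{\rm untied}$ and $n_{\rm tied}$ be the least $n$ for which some schedule achieves $\mathbb P(\tau_\eta\le n)\ge1/4$. Then $\mathrm{gain}=n_{\rm untied}/n_{\rm tied}$.

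Theorems 1 and 2 are stated in the *fixed-length regime* of [1]. We fix $L\ge2$ and the target, then take any sufficiently small $\eta$, and then any sufficiently large $d$. Theorem 3 lets $L$ grow with $d$. All proofs are in Appendix B.

## 2 The sample complexity of the two networks

**Theorem 1.** In the fixed-length regime:

(a) $n_{\rm tied}\asymp d^{k-1}/F(u)^2$.

(b) For every target,
$$\frac{cL}{\lambda^2}\le\frac{n_{\rm untied}}{d^{k-1}}\le\frac{CL^{2k+1}}{\|F\|_2^2}.$$

(c) If $C_k$ is odeco,
$$\frac{cL^{k-1}}{\lambda^2\log^{k-2}L}\le\frac{n_{\rm untied}}{d^{k-1}}\le\frac{CL^{k-1}}{\lambda^2}.$$

(d) If the target is isotropic,
$$\frac{n_{\rm untied}}{d^{k-1}}\le\frac{CL^{k+1}}{\|F\|_{2+\log L}^2}.$$

The upper bounds in (a)–(c) use a constant learning rate. The one in (d) lowers the rate once.

**The cost of low noise —** Near initialization, $x=\sqrt d\,m$ behaves like a diffusion with generator

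$$\mathcal G=\mathcal L+\beta\,\nabla F\cdot\nabla,\qquad \mathcal L=\operatorname{tr}(\Sigma\nabla^2)-x\cdot\nabla. \tag{1}$$

Here $\beta$ is inversely proportional to the learning rate, and $\Sigma=I_L$ for isotropic targets. One unit of time costs $\beta^2N$ samples, where $N\asymp(dL)^{k-1}$. Weak recovery corresponds to explosion of the diffusion.

**The odeco case —** Parts (a) and (c) give a gain of $\rho^2L^{k-1}$, up to logarithms. The difference from [1] comes from the contraction of the overlap caused by normalization. Appendix C of [1] takes it to be of order $\gamma^2d$ per step for both networks. But each untied row is normalized separately, and its gradient carries a factor $L^{-1/2}$. The contraction is therefore of order $\gamma^2d/L$ (Lemma 3), and the untied network tolerates a rate $L$ times larger.

## 3 The largest gain

**Theorem 2.** In the fixed-length regime, every isotropic target satisfies

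$$c\,\rho^2L\le\mathrm{gain}\le C\,\rho^2\frac{L^{k+1}}{\log^kL}.$$

For every large $L$ there is a permutation-invariant $g:\mathbb R^L\to\{\pm1\}$ with

$$n_{\rm tied}\asymp d^{k-1},\qquad \mathrm{gain}\asymp\frac{L^{k+1}}{\log^kL}.$$

For even $k$ there is also a binary target with $\rho=1$ and $\mathrm{gain}\asymp L$.

**The example —** Write $a=u\cdot x$ and $\bar z=u\cdot z$. For $A\le L/2$, let

$$P_A(x)=a^k-\frac AL\,a^{k-2}|x|^2,$$

$$g_A(z)=\frac{\operatorname{sign}\sigma_k}{Z}\Big[\Big(1-\frac AL\Big)\mathrm{He}_k(\bar z)-\frac AL\,\mathrm{He}_{k-2}(\bar z)\big(|z|^2-\bar z^2-L+1\big)\Big].$$

Here $Z\asymp(1+A^2/L)^{1/2}$ is chosen so that $\|g_A\|_2=1$. This target has only a Hermite component of degree $k$, and its potential is $|\sigma_k|P_A/Z$. The extremal target of Theorem 2 is a binary version of $g_A$ with $A\asymp\log L$.

The tied network moves along the line $\mathbb Ru$, where $P_A$ is a pure power. The untied network starts at $|x|^2\approx L$ and sees $a^k-Aa^{k-2}$. For either sign of the rate, this confines $a$ to $|a|\lesssim\sqrt A$, and noise breaks the confinement only at a rate $e^{-cA}$. The remaining way out is to increase $|x|$. This requires $\beta A^{k/2}\gtrsim L$, and so costs $NL^2/A^k$ samples.

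The $L^2$ distance from $g_A$ to the rank-one target $g_0$ is $O(A/\sqrt L)$. A vanishing perturbation thus raises the gain by almost $L^2$.

**Anisotropic targets —** The sharp upper bound uses the reversibility of (1). Without isotropy, we prove only that the largest exponent of the gain lies between $k+1$ and $2k+1$.

## 4 The role of the sign

A negative learning rate replaces $F$ by $-F$, as does flipping the sign of the output. For ordinary descent this option is absent, and the radial way out can be closed as well.

**Theorem 3.** Let $k\ge4$ be even. There are $c_0,c,C>0$ such that the following holds for large $d$. Suppose that

$$2\le L\le d^{c_0},\qquad C\log L\le A\le L/2,\qquad d^{-1/4}\le\eta\le\frac{c}{1+A^2/L},$$

and let the target be $g_A$. With a constant positive rate, the tied network has $\tau_\eta\le C(1+A^2/L)d^{k-1}$ with probability at least $1/4$. For every nonnegative schedule, the untied network has

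$$\mathbb P\big(\tau_\eta\le e^{cA}d^{k-1}\big)\le e^{-cA}.$$

The choice $A=L/2$ gives a gain $e^{\Omega(L)}$. The choice $A=\sqrt L$ and $L=\lfloor d^{c_0}\rfloor$ separates $O(d^{k-1})$ steps from $\exp(d^{\Omega(1)})$ steps, at a constant level $\eta$. The theorem applies to $\sigma=\mathrm{ReLU}$.

## Appendix A. Preliminaries and notation

Homogeneity and polarization give $x\cdot\nabla F=kF$ and $\|\nabla^jF(x)\|_{\rm op}\le C\lambda|x|^{k-j}$. Assumption 1 gives $\lambda\le C$.

A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies the following bounds [13, 14]:

- $\|P\|_{2p}\le C\|P\|_p$ for $p\ge1$;
- $\|P\|_p\le p^{k/2}\|P\|_2$ for $p\ge2$;
- $\mathbb P(|P|\le\delta\|P\|_2)\le C\delta^{1/k}$ if $P\ne0$.

Martingale differences $D_s$ satisfy, for $p\ge2$ [15, Theorem 4.1],

$$\Big\|\sum D_s\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum\mathbb E[D_s^2\mid\mathcal F_{s-1}]\Big)^{1/2}\Big\|_p+Cp\,\big\|\max|D_s|\big\|_p. \tag{2}$$

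**Lemma 1.** For $p\ge2$, $\|F\|_p\ge c\lambda p^{k/2}$.

*Proof.* Take a unit vector $e$ with $|F(e)|=\lambda$. Then $\mathbb E[F\mid e\cdot x=t]$ is a polynomial of degree $k$ in $t$, with leading coefficient $\pm\lambda$. At least half of $[0,\sqrt p]$ lies at distance at least $\sqrt p/(4k)$ from all its roots. This set has Gaussian measure at least $ce^{-p/2}$. Conclude by Jensen's inequality. ∎

**Lemma 2 (Binary targets).** Let $\tilde g$ be a permutation-invariant polynomial of degree at most $k$ with $\|\tilde g\|_2=1$. There is a permutation-invariant $g:\mathbb R^L\to\{\pm1\}$ whose Hermite expansion up to degree $k$ is $c_*\tilde g$, where $c\le c_*\le1$.

*Proof.* Let $P_*$ minimize $\mathbb E|P|$ over polynomials of degree at most $k$ with $\mathbb E[P\tilde g]=1$. By convexity we may take it permutation-invariant. Its zero set is null, so the first-order condition reads $\mathbb E[\operatorname{sign}(P_*)Q]=c_*\mathbb E[\tilde gQ]$ for all $Q$ of degree at most $k$. Taking $Q=P_*$ gives $c_*=\|P_*\|_1\ge c\|P_*\|_2\ge c$. Taking $Q=\tilde g$ gives $c_*\le1$. Set $g=\operatorname{sign}P_*$. ∎

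## Appendix B. Proofs

Throughout, $d$ is large, $L\le d^{c_0}$, $\lambda\ge d^{-c_0}$ and $\eta\ge d^{-1/4}$, for a small constant $c_0$. This includes the fixed-length regime.

We take $\gamma_t\ge0$. A negative schedule changes the sign of the residual $r$ below, which replaces $F$ by $-F$ and leaves the noise covariance unchanged.

The tied network is an untied network of length one. Its input is $\sum_iX_i/\sqrt L$, the vector $z-\bar zu$ acts as independent label noise, and its potential is $F(u)x^k$. It therefore suffices to analyze the Markov chain $x^t=\sqrt d\,m^t$.

### B.1 One step of the dynamics

Put $\xi_i=X_i\cdot w_i$, $s=u\cdot\xi$ and $r=2(y-\sigma(s))\sigma'(s)$. Define

$$v=\mathbb E[r^2],\qquad\Sigma=\mathbb E[r^2zz^\top]/v,$$

both evaluated at $m=0$, where $s$ is independent of $(y,z)$.

Since $\sigma$ is not constant, $v\ge4\min_{y_0}\mathbb E[(y_0-\sigma)^2\sigma'^2]>0$, so $v\asymp1$. Cauchy–Schwarz gives $\|\Sigma\|_{\rm op}\le C$ and $|\operatorname{tr}\Sigma-L|\le C\sqrt L$. For isotropic targets, expanding $r^2$ and using $C_2=0$ gives $\Sigma=I_L$.

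For a step of size $\gamma$, let

$$\varepsilon=\gamma\sqrt{d/L}\le d^{-1/4},\qquad h=\frac{v\varepsilon^2}2,\qquad b=\frac{2\varepsilon}{(dL)^{(k-1)/2}},\qquad N=\frac{v(dL)^{k-1}}8.$$

Thus $b^2=h/N$ for every step size. We write $Y=O_*(\delta)$ if, conditionally on the past, $\|Y\|_p\le(Lp)^C\delta$ for all $p\ge2$.

**Lemma 3.** If $x^t=x$ and $|x|\le\sqrt d/2$, the increment $\Delta=x^{t+1}-x$ satisfies

$$\Delta=\varepsilon r(z-m\circ\xi)-\tfrac12\varepsilon^2r^2x+O_*\big(\varepsilon^2d^{-1/4}(1+|x|)\big), \tag{3}$$

where $\circ$ is the entrywise product. The first term has mean $bB(x)$, with

$$|B(x)-\nabla F(x)|\le C|x|^k/\sqrt d.$$

For the target $g_A$, we have exactly $B_i=(1-m_i^2)\partial_iF$. Finally, $\mathbb E[r^2]$ and $\mathbb E[r^2z_iz_j]$ are within $C|m|$ of $v$ and $v\Sigma_{ij}$.

*Proof.* The update is $x_i+\Delta_i=(x_i+\varepsilon rz_i)(1+q_i)^{-1/2}$, where

$$q_i=2\varepsilon r\xi_i/\sqrt d+\varepsilon^2r^2|X_i|^2/d=O_*(\varepsilon d^{-1/4}).$$

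On $\{|q_i|\le1/2\}$, expand to first order in $q_i$ and use $|X_i|^2/d=1+O_*(d^{-1/2})$. On the complement, every term is $O_*(\sqrt d)$, and the indicator is at most $8|q_i|^3$. This proves (3).

Let $\mu=m/\sqrt L$, the covariance of $z$ with $s$. The correlation $\Phi(\mu)=\mathbb E[y\sigma(s)]$ has the Hermite expansion $\sum_j\sigma_jC_j\times(\mu,\dots,\mu)$. The gradient of its $j$-th term has norm at most $j\|y\|_2\|\sigma\|_2|\mu|^{j-1}$. Hence $|\nabla\Phi(\mu)-\nabla F(\mu)|\le C|\mu|^k$, and the difference vanishes for $g_A$.

The centered variable $z_i-m_i\xi_i$ is independent of $s$, so the term $\sigma\sigma'$ in $r$ does not contribute to the mean. Differentiating $\Phi$ as $w_i$ moves in the tangent direction $w_\star-m_iw_i$ gives

$$\mathbb E[r(z_i-m_i\xi_i)]=2(1-m_i^2)\,\partial_i\Phi(\mu).$$

This proves the claims on $B$. The last claim follows from Cauchy–Schwarz, because the law of $(z,s)$ has $\chi^2$-divergence $|\mu|^2/(1-|\mu|^2)$ from the product law. ∎

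### B.2 Confinement under every schedule

Call $\phi\in C^3(\mathbb R^L)$ a *barrier* if its derivatives of orders one to three have operator norm at most $C$, and

$$\mathcal L\phi\le-\phi,\qquad\mathbb E\phi(x^0)\le0.$$

**Proposition 1.** Take finitely many barriers $\phi_j$ and levels $3\le\ell_j\le d^{c_0}$, with $\phi_0\ge|x|-C\sqrt L$ and $\ell_0=3\sqrt L$. Let $\omega\ge0$, and suppose that $B\cdot\nabla\phi_j\le\omega\ell_j$ for all $j$ on the set $G=\bigcap_j\{\phi_j\le\ell_j\}$. Then, for every nonnegative schedule and every $n\ge1$,

$$\mathbb P(\tau_\eta\le n)\le\frac{Cn}N\Big(\omega^2+\lambda^2L^{k-1}\sum_je^{-c\ell_j^2}\Big)+Cn\,e^{-cd^{2c_0}}.$$

*Proof.* Let $T\le\tau_\eta$ be the first time that $|x^t|>d^{1/8}$. Before $T$, Lemma 3 gives

$$\Delta=O_*(\sqrt h),\qquad\mathbb E\Delta=bB-hx+O_*(hd^{-1/8}),\qquad\mathbb E\Delta\Delta^\top=2h\Sigma+O_*(hd^{-1/8}).$$

For a barrier $\phi$ and $t<T$, Taylor's formula therefore yields

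$$\phi(x^{t+1})\le(1-h_t)\phi(x^t)+b_t\,B\cdot\nabla\phi(x^t)+h_t+\zeta_{t+1}. \tag{4}$$

The martingale difference $\zeta_{t+1}$ is $O_*(\sqrt{h_t})$ and has conditional variance at most $Ch_t$. Set it to zero for $t\ge T$.

*The noise.* Let $M_0=\phi(x^0)-\mathbb E\phi(x^0)$ and $M_{t+1}=(1-h_t)M_t+\zeta_{t+1}$. Concentration of Lipschitz functions on a product of spheres gives $\|M_0\|_p\le C\sqrt p$.

The weights $\pi_{s,t}=\prod_{s<j<t}(1-h_j)$ are deterministic, and $\sum_{s<t}\pi_{s,t}h_s\le1$. Apply (2) to $D_s=\pi_{s,t}\zeta_{s+1}$, using $\max|D_s|^p\le\sum|D_s|^p$ and $h_s\le Cd^{-1/2}$. For $4\le p\le d^{2c_0}$ this gives

$$\|M_t\|_p\le C\sqrt p+(Lp)^Cd^{-1/8}\le C'\sqrt p.$$

In particular, $\mathbb P(|M_t|>\ell)\le Ce^{-c\ell^2}$ for $\ell\le d^{c_0}$. Write $M^j$ for the process associated with $\phi_j$.

*The drift.* Define

$$U=\max_j\frac{(B\cdot\nabla\phi_j)_+}{\ell_j},\qquad J_t=\frac1N\sum_{s<t\wedge T}U(x^s)^2.$$

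Iterate (4), and use Cauchy–Schwarz with $b_s^2=h_s/N$. For $t\le T$,

$$\phi_j(x^t)\le M_t^j+1+\ell_j\sqrt{J_t}. \tag{5}$$

Let $E_t=\{t<T,\ J_t\le1/9\}$. On $E_t$, inequality (5) gives $|x^t|\le C\sqrt L+|M_t^0|$. It also shows that $x^t\notin G$ forces $M_t^j>\ell_j/3$ for some $j$. We have $U\le\omega$ on $G$, and $U\le C\lambda|x|^{k-1}$ before $T$. By Cauchy–Schwarz,

$$\mathbb E[U(x^t)^2\mathbf 1_{E_t}]\le\omega^2+C\lambda^2L^{k-1}\sum_je^{-c\ell_j^2}.$$

Since $\min(J_n,1/9)\le N^{-1}\sum_{t<n}U(x^t)^2\mathbf 1_{E_t}$, Markov's inequality bounds $\mathbb P(J_n>1/9)$ by the first term of the claim.

If $J_n\le1/9$ and $T\le n$, then (5) gives $M_T^0\ge d^{1/8}/2$. A union bound over the value of $T$ gives the second term. ∎

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Let $H=|x|^2/(L+|x|^2)$.

**Lemma 4.** For a large constant $C_0$, any unit vector $e$ and any $a_0\ge0$, the following are barriers:

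$$\phi_{\rm out}=\sqrt{L+|x|^2}-C_0\sqrt L,\qquad e\cdot x,\qquad\sqrt{1+(e\cdot x)^2}-C_0,\qquad\psi(e\cdot x-a_0)-C_0.$$

For large $L$, so is $\phi_{\rm in}=\sqrt L\,(1/3-H)$. For $\phi_{\rm out}$ and $\phi_{\rm in}$, both defining inequalities hold with a margin $c\sqrt L$.

*Proof.* We have $(\mathcal L+1)\sqrt{L+|x|^2}\le(\operatorname{tr}\Sigma+L)/\sqrt L$. The functions of $e\cdot x$ are checked directly, using $\|\Sigma\|_{\rm op}\le C$ and $t\psi'(t)\ge\psi(t)$. With $q=|x|^2/L$,

$$\mathcal LH+H=\frac{2-q+q^2}{(1+q)^2}+O(L^{-1/2})\ge\frac7{16}-O(L^{-1/2}).$$

The initial conditions hold because $x^0$ is centered with identity covariance and $\operatorname{Var}|x^0|^2\le2L$. ∎

### B.3 Lower bounds on the hitting time

In the fixed-length regime we take $\phi_0=\phi_{\rm out}$. Then $G\subset\{|x|^2\le C_1L\}$ for a constant $C_1$, and $B\to\nabla F$ uniformly on $G$ as $d\to\infty$. The next three arguments apply to both $F$ and $-F$.

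**General targets —** Use $\phi_0$ alone. Then $\omega\le C\lambda L^{(k-2)/2}$, so

$$n_{\rm untied}\ge \frac{cN}{\lambda^2L^{k-2}}\ge \frac{c'Ld^{k-1}}{\lambda^2}.$$

This is the lower bound in Theorem 1(b). At length one it is the lower bound in (a).

**Odeco targets —** Write $F=\sum_i\lambda_i(e_i\cdot x)^k$ in an orthonormal basis, so that $\lambda=\max|\lambda_i|$. Add the barriers $\pm e_i\cdot x$ at level $\ell=C\sqrt{\log L}$, with $C$ large.

On $G$ we have $|e_i\cdot\nabla F|\le k\lambda\ell^{k-1}$ and $|\nabla F|\le k\lambda\ell^{k-2}|x|$. Thus $\omega\le C\lambda\ell^{k-2}$, which gives the lower bound in (c).

**The polynomial trap —** Suppose that $F=\lambda_0P_A$, with $\lambda_0\ne0$ of either sign. Let $A=C\log L$ with $C$ large, and let $L$ be large. Add $\phi_{\rm in}$ at level $\sqrt L/12$, so that $L/3\le|x|^2\le C_1L$ on $G$. We have

$$u\cdot\nabla P_A=a^{k-3}\Big[\Big(k-\frac{2A}L\Big)a^2-(k-2)\frac AL|x|^2\Big]. \tag{6}$$

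On $G$, the bracket is negative for $|a|\le\sqrt A/4$ and positive for $|a|\ge\sqrt{C_1A}$.

Fix $e\in\{u,-u\}$. The outward drift $e\cdot\nabla F$ is then negative on one of the two zones

$$\{0<e\cdot x\le\sqrt A/4\},\qquad\{e\cdot x\ge\sqrt{C_1A}\}.$$

Put $a_e=0$ in the first case and $a_e=\sqrt{C_1A}$ in the second. Add the barrier $\phi_e=\psi(e\cdot x-a_e)-C_0$ at level $\sqrt A/8$.

Since $\psi(t)\ge t-1$, we have $e\cdot x\le a_e+\sqrt A/4$ on $G$. Hence $\nabla F\cdot\nabla\phi_e\le0$ on $G$, for both choices of $e$. Moreover $|a|\le C\sqrt A$ on $G$, so $|F|\le C|\lambda_0|A^{k/2}$.

The two radial barriers satisfy $|\nabla F\cdot\nabla\phi|\le C|F|/\sqrt L$. We may therefore take $\omega=C|\lambda_0|A^{k/2}/L$. The choice of $A$ makes the exponential terms smaller than $\omega^2$, and Proposition 1 gives

$$n_{\rm untied}\ge\frac{c\,L^{k+1}d^{k-1}}{\lambda_0^2\log^kL}. \tag{7}$$

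**The exponential trap —** We now prove the untied bound of Theorem 3. Here $F=\lambda_0P_A$ with $\lambda_0>0$, and we use the exact drift $B$. On $\{|x|\le d^{1/8}\}$, let

$$S(x)=-d\sum_i\log(1-x_i^2/d),\qquad\text{so that}\qquad B\cdot\nabla S=2kF.$$

Extend $S$ by a smooth cutoff so that it equals $|x|^2$ for $|x|\ge2d^{1/8}$. Replace $|x|^2$ by $S$ in $H$, $\phi_{\rm out}$ and $\phi_{\rm in}$. This changes $\phi$ and $\mathcal L\phi$ by $O(L^Cd^{-1/2})$, so both functions remain barriers.

Let $\theta=(4k)^{-1/2}$. We use $\phi_0=\phi_{\rm out}$ together with the barrier

$$\phi_1=\sqrt{1+a^2}-C_0+\theta\sqrt A\,(1/3-H),\qquad\ell_1=\theta\sqrt A/4.$$

Since $A$ is large, on $G$ we have

$$\sqrt{1+a^2}\le\theta\sqrt A\,H\le\theta\sqrt A\,\min(1,|x|/\sqrt L).$$

Put $Q=\lambda_0(A/L)a^{k-2}|x|^2$, which is nonnegative because $k$ is even. On $G$ we get $\lambda_0a^k\le\theta^2Q$. Together with (6), this gives

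$$-Q\le F\le0,\qquad a\,u\cdot\nabla F\le-Q,\qquad|a||\nabla F|\le(k+1)Q.$$

As $|B-\nabla F|\le|m|^2|\nabla F|$, it follows that $a\,u\cdot B\le-Q/2$. Therefore $B\cdot\nabla\phi_0\le0$ and

$$B\cdot\nabla\phi_1\le-\frac Q{2\theta\sqrt A}+\frac{2k\theta\sqrt A\,Q}L\le0.$$

Proposition 1 with $\omega=0$ now gives

$$\mathbb P(\tau_\eta\le n)\le Cn\,d^{1-k}e^{-c_1A}+Cn\,e^{-cd^{2c_0}}$$

for a constant $c_1\in(0,1)$. Take $n=e^{c_1A/3}d^{k-1}$ and recall that $A\le d^{c_0}$. ∎

### B.4 From a large overlap to weak recovery

Parametrize a constant learning rate by $\beta=b/h$. Then $b=1/(\beta N)$ and $h=1/(\beta^2N)$. If $\beta\ge d^{-1/4}$, the rate is admissible and $\varepsilon\le Cd^{-3/4}$.

**Lemma 5.** There is a constant $C_\star$ with the following property. Let $\beta\ge d^{-1/4}$ and $\kappa\ge d^{-c_0}$. Start from a point with $|x|=R\ge1/100$ and $F(x)\ge\kappa R^k$. If

$$\beta\kappa R^k\ge C_\star\big(R^2+L\lambda^2/\kappa^2\big),\qquad\eta\le\frac{\kappa^2}{C_\star\sqrt L},$$

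then $\tau_\eta\le C_\star\beta N/(\kappa R^{k-2})$ with probability at least $0.8$.

*Proof.* We may assume $R<\eta\sqrt{dL}$. Let $T$ be the exit time from

$$D=\{F\ge\kappa|x|^k/2,\quad R/10\le|x|<\eta\sqrt{dL}\}.$$

On $D$, Lemma 3 gives $\mathbb E\Delta=bB-h'x+\mathsf e$, where $0\le h'\le Ch$ and $|\mathsf e|\le hd^{-1/5}|x|$. It also gives $\mathbb E[|\Delta|^2(1+|\Delta|)^k]\le ChL$. Since $k/2\ge3/2$, the hypotheses imply $x\cdot\mathbb E\Delta\ge b\kappa|x|^k$ on $D$ when $C_\star$ is large.

*The radius.* Let $[x]$ be $|x|$ clipped to $[R/20,\,2\eta\sqrt{dL}]$, and let $q\in\{2-k,-k,1\}$. At $x\in D$, the first-order Taylor remainder of $[x]^q$ is at most $C|x|^{q-2}|\Delta|^2(1+|\Delta|)^k$. This follows from Taylor's theorem when $|\Delta|\le|x|/2$, and from the clipping otherwise. Hence

$$q^{-1}\,\mathbb E\big([x+\Delta]^q-[x]^q\big)\ge|x|^{q-2}\big(b\kappa|x|^k-ChL\big)\ge\tfrac12b\kappa|x|^{k+q-2}.$$

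Summing up to $T$ for the three values of $q$ gives

$$\mathbb ET\le\frac C{b\kappa R^{k-2}},\qquad\mathbb E\sum_{t<T}|x^t|^{-2}\le\frac C{b\kappa R^k},\qquad\mathbb E\sum_{t<T}|x^t|^{k-1}\le\frac{C\eta\sqrt{dL}}{b\kappa}. \tag{8}$$

The supermartingale $[x^{t\wedge T}]^{-k}$ also gives $\mathbb P(|x^T|<R/10)\le10^{-k}$.

*The angle.* Let $\varphi=\chi\big(F/(\kappa|x|^k)\big)$, where $\chi$ is smooth and nonincreasing, equal to $1$ below $1/2$ and to $0$ above $1$. Then

$$x\cdot\nabla\varphi=0,\qquad\nabla F\cdot\nabla\varphi\le0,\qquad|\nabla\varphi|\le C/(\kappa|x|).$$

The remainder bound above holds for $\varphi$ with $q=0$ and an extra factor $\lambda^2/\kappa^2$. So the expected increment of $\varphi$ on $D$ is at most

$$\frac{Cb|x|^{k-1}}{\kappa\sqrt d}+h+\frac{ChL\lambda^2}{\kappa^2|x|^2}.$$

Initially $\varphi=0$. By (8) and the hypotheses, $\mathbb E\varphi(x^T)\le C/C_\star$.

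Thus the chain leaves $D$ through the outer sphere with probability at least $0.9$. Markov's inequality for $T$ completes the proof. ∎

**The tied network —** At length one, choose the sign so that $F=\lambda x^k$. The event $1/100\le x^0\le100$ has probability at least $0.45$. Lemma 5 with $\kappa=\lambda$ and $\beta=C/\lambda$ gives $\tau_\eta\le Cd^{k-1}/\lambda^2$ with probability at least $0.36$, provided $\eta\le c\lambda^2$.

This proves Theorem 1(a). For $g_A$ we have $F(u)>0$ and $F(u)^2\asymp(1+A^2/L)^{-1}$, so it also completes the proof of Theorem 3.

**General targets —** Let $f=c\|F\|_2$ with $c$ small. By the small-ball bound of Appendix A, for one sign of $F$ the event

$$\{F(x^0)>f,\quad10^{-4}L<|x^0|^2<100L\}$$

has probability at least $0.45$. Lemma 1 gives $\lambda\le Cf$. Apply Lemma 5 with $\kappa=f(100L)^{-k/2}$ and $\beta=CL^{k+1}/f$. The resulting time is at most $CL^{k+2}N/f^2$, which proves Theorem 1(b).

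### B.5 The diffusion limit

Say that a path *explodes regularly* if $|x_t|\to\infty$ at a finite time, with $\liminf F(x_t)/|x_t|^\alpha>0$, where $\alpha=k-1/2$.

**Lemma 6.** Let $\beta(t)>0$ be a step function on $[0,t_0]$. Start the diffusion (1) from $\nu$. Suppose that, with probability at least $0.4$, it explodes regularly in the interior of one of the steps. Then $n_{\rm untied}\le N\int_0^{t_0}\beta^2\,dt$ in the fixed-length regime.

*Proof.* Give each SGD step the duration $h=1/(\beta^2N)$. By Lemma 3, uniformly on compact sets as $d\to\infty$,

$$h^{-1}\mathbb E\Delta\to\beta\nabla F-x,\qquad h^{-1}\mathbb E\Delta\Delta^\top\to2\Sigma,\qquad h^{-1}\mathbb E|\Delta|^3\to0.$$

The limit has locally Lipschitz drift and additive noise. These conditions imply weak convergence of the chain to the diffusion, up to the exit from any ball [16, Section 11.2].

There are $\kappa_0,\delta>0$ such that the following event has probability at least $0.35$ for all large $R$. Before leaving the ball of radius $2R$, the diffusion visits $\{|x|>R,\ F>\kappa_0|x|^\alpha\}$ at a time more than $\delta$ from the endpoints of the steps. This event is open, so it has probability at least $1/3$ for the chain when $d$ is large.

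At the first such visit, apply Lemma 5 with $\kappa=\kappa_0(2R)^{-1/2}$. Its hypotheses hold for large $R$ and small $\eta$, since $\alpha>2$. The remaining duration is $O(R^{5/2-k})$, which is less than $\delta$ for large $R$. The success probability is at least $0.8/3>1/4$. ∎

**Odeco targets —** Arrange that $\lambda_1=\lambda$, and take $\beta=\Lambda/\lambda$ with $\Lambda$ a large constant. Each coordinate $a_i=e_i\cdot x$ solves a scalar equation with drift $k\beta\lambda_ia_i^{k-1}-a_i$ and bounded diffusion coefficient.

On $\{a_1\ge10^{-4}\}$ we have $\mathcal G(1/a_1)\le-10^4$. By optional stopping, from $a_1\ge10^{-2}$ this coordinate explodes before time $1$ with probability at least $0.98$. The initial condition $a_1\ge10^{-2}$ has probability at least $0.49$.

On a half-line where $\lambda_ia_i^k\le0$, the drift of $a_i$ points to zero. So $|a_i|$ is bounded there by its initial value plus the oscillation of its noise. It follows that $\liminf F/|x|^k>0$ at the first explosion of any coordinate. Lemma 6 gives $n_{\rm untied}\le\Lambda^2N/\lambda^2$, which proves Theorem 1(c).

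### B.6 Hitting time for isotropic targets

For bounded $L$, part (d) follows from part (b), so let $L$ be large.

Since $\Sigma=I_L$, the diffusion killed on leaving an open set is symmetric with respect to $\pi=e^{\beta F}\nu$. Its semigroup $P_t$ sends the law $\varphi\pi$ to $(P_t\varphi)\pi$. This gives a *maximum principle*: if $\varphi\ge0$ and $\mathcal G\varphi\le0$ on the set, a law dominated by $\varphi\pi$ stays dominated by it.

Let $R_0^2=K_0L$ for a large constant $K_0$. Put $\varrho=|x|/R_0$ and $\mathcal K=\{\varrho<10^4\}$, and define

$$\tilde V=\begin{cases}|x|^2/2,&\varrho\le1,\\[2pt] R_0^2\big(\tfrac12+\tfrac{\varrho^\alpha-1}\alpha\big),&\varrho\ge1,\end{cases}\qquad V=\tilde V-\frac{|x|^2}2.$$

The function $V$ is radial, convex and nonnegative, and $x\cdot\nabla\tilde V\le\alpha\tilde V$. It is $C^1$ and piecewise smooth, which suffices for Itô's formula.

**Lemma 7.** Let $\beta\lambda\le L^2$. Suppose the initial law is a sub-probability on $\mathcal K$ dominated by $e^{L-V}\pi$. Outside an event of mass $0.03$, a path that leaves $\mathcal K$ at a time $t\le2L$ explodes regularly before $t+4k$.

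*Proof.* Let $\Omega=\{\varrho<1\}\cup\{k\beta F>\alpha\tilde V\}$. On $\Omega$,

$$e^V\mathcal Ge^{-V}=-\operatorname{tr}\nabla^2V+\frac{|\nabla V|}{|x|}\big(x\cdot\nabla\tilde V-k\beta F\big)\le0.$$

By the maximum principle, the process killed outside $\Omega$ has Lebesgue density at most $e^{L+\beta F-\tilde V}$ at all times.

Take $\varphi=\chi_1(\varrho)\,\chi_2(\beta F/\tilde V)$, with smooth cutoffs valued in $[0,1]$. The cutoff $\chi_1$ vanishes below $1/2$ and equals $1$ above $1$. The cutoff $\chi_2$ equals $1$ below $\alpha/k$ and vanishes above $(1+\alpha/k)/2$. Then $\varphi=1$ outside $\Omega$, and $|\mathcal G\varphi|\le(L+|x|)^C$.

On the support of $\varphi$ we have $|x|^2\ge K_0L/4$, and the density is at most $e^{L-c|x|^2}$. For large $K_0$, both $\varphi$ and $|\mathcal G\varphi|$ therefore have integral at most $e^{-L}$ against this density. By Dynkin's formula, the paths that leave $\Omega$ before time $3L$ have mass at most $(1+3L)e^{-L}$.

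On $\Omega\cap\{\varrho\ge1\}$,

$$k\beta F-|x|^2\ge(\alpha-2)\tilde V\ge R_0^2\varrho^\alpha/(2k).$$

Since $\alpha\ge5/2$ and $L\ge3$, this gives $\mathcal G\varrho^{-1/2}\le-1/(4k)$ there. Start at $\varrho=10^4$, and stop on reaching $\varrho=1$, leaving $\Omega$, or exploding. By optional stopping, the first outcome has probability at most $0.01$. The probability that none has occurred within time $4k$ is also at most $0.01$. An explosion inside $\Omega$ is regular. ∎

**Proof of Theorem 1(d).** The schedule has two stages. The first uses a large learning rate to find a region where $F$ is unusually large. The second lowers the rate and moves outward.

Let $p=\delta\log L$ for a small constant $\delta$, and let $\Gamma=\|F\|_p\asymp\|F\|_{2+\log L}$. Apply the Paley–Zygmund inequality to $|F|^p$, using $\|F\|_{2p}\le C\Gamma$. For one sign of $F$, this gives

$$\nu(F\ge\Gamma/2)\ge e^{-D/8},\qquad D=K_1p,$$

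where the constant $K_1$ does not depend on $\delta$.

*First stage.* Take $\beta_1=D/\Gamma$. Restrict to the initial event $\{\varrho<1,\ F\ge-2\Gamma\}$, whose probability tends to one as $L\to\infty$. The restricted law is dominated by $e^{2D-V}\pi$, so Lemma 7 applies.

Let $T$ be the exit time from $\mathcal K$. By the pigeonhole principle, there is $t_1\in[L,2L]$ with $\mathbb P(t_1-4k\le T\le t_1)\le C/L$. Up to mass $0.03$, the paths with $T<t_1-4k$ explode regularly before $t_1$. It remains to treat the paths with $T>t_1$.

Let $\varphi\pi$ be the law at time $t_1$ of the process killed at $T$, and extend $\varphi$ by zero outside $\mathcal K$. Then

$$0\le\varphi\le e^{2D},\qquad\int\varphi\,d\pi\le1,\qquad\int|\nabla\varphi|^2d\pi\le\frac{e^{2D}}L. \tag{9}$$

The last inequality is the spectral bound $\int|\nabla P_t\varphi_0|^2d\pi\le t^{-1}\int\varphi_0^2\,d\pi$, applied to the initial density $\varphi_0$.

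Let $x,x'$ be independent with law $\nu$, and put $x_\theta=x\cos\theta+x'\sin\theta$. The function $\theta\mapsto F(x_\theta)$ is a trigonometric polynomial of degree $k$. Its supremum norm is at most $2k+1$ times its mean absolute value, and so has $L^p$ norm at most $(2k+1)\Gamma$. With $K_2=(2k+1)e^{3K_1}$, the event

$$E=\Big\{\sup_\theta|F(x_\theta)|\le K_2\Gamma\Big\}$$

therefore fails with probability at most $e^{-3D}$.

Integrate $\nabla\varphi$ along $\theta\in[0,\pi/2]$. Since $x_\theta$ and $\partial_\theta x_\theta$ are independent standard Gaussians,

$$\mathbb E\big[|\varphi(x)-\varphi(x')|\mathbf 1_E\big]\le2\Big(\int_{F\ge-K_2\Gamma}|\nabla\varphi|^2d\nu\Big)^{1/2}\le2\Big(\frac{e^{(K_2+2)D}}L\Big)^{1/2}\le2e^{-D/2}.$$

The last step holds once $\delta$ is so small that $(K_2+3)D\le\log L$. By (9), we also have $\int_{F\ge\Gamma/2}\varphi\,d\nu\le e^{-D/2}$. Combining these bounds,

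$$e^{-D/8}\int\varphi\,d\nu\le\mathbb E\big[\varphi(x)\mathbf 1_{F(x')\ge\Gamma/2}\big]\le e^{-D/2}+2e^{-D/2}+e^{2D}e^{-3D}\le4e^{-D/2}.$$

Consequently $\int_{F\le\Gamma/8}\varphi\,d\pi\le4e^{-D/4}$. This tends to zero, so the surviving paths have $F(x_{t_1})>\Gamma/8$, up to a vanishing mass.

*Second stage.* Switch to $\beta_2=16\Lambda L/\Gamma$, with $\Lambda$ a large constant, for a time $4k+2$. On $\mathcal K\cap\{F>\Gamma/8\}$, the surviving law has $\nu$-density at most

$$e^{\beta_1F+2D}\le e^{17\beta_1F}\le e^{\beta_2F-\Lambda L}.$$

Since $V\le CL$ on $\mathcal K$, Lemma 7 applies again. By the maximum principle, the last density bound persists until the exit time $T'$ from $\mathcal K$, measured from $t_1$. Hence, for every $t$,

$$\mathbb E\big[(\Lambda L-\beta_2F)_+;\ t<T'\big]\le\sup_{s\ge0}se^{-s}\le1.$$

Dynkin's formula, with $\mathcal G|x|^2=2k\beta_2F-2|x|^2+2L$, now gives

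$$(2k\Lambda-C)\,L\;\mathbb E[T'\wedge1]\le CL+2k.$$

Thus $T'<1$ outside an event of mass $C/\Lambda$, and Lemma 7 gives a regular explosion inside this stage, up to mass $0.03$.

For large $\Lambda$ and $L$, the total failure probability is below $0.1$. Lemma 6 gives

$$n_{\rm untied}\le N\big(2L\beta_1^2+(4k+2)\beta_2^2\big)\le CNL^2/\Gamma^2.\qquad∎$$

**Proof of Theorem 2.** The two general bounds follow from Theorem 1(a), (b), (d) and Lemma 1.

Apply Lemma 2 to $g_A$ with $A=C\log L$. The resulting binary target has exponent $k$ and potential $\lambda_0P_A$, with $\lambda_0\asymp F(u)\asymp1$. Theorem 1(a) and (7) show that its gain is at least $cL^{k+1}/\log^kL$, which matches the upper bound.

For even $k$, apply Lemma 2 to the normalized Hermite polynomial of degree $k$ whose potential is proportional to $|x|^k$. Then $\rho=1$ and $\|F\|_2\ge\lambda L^{k/2}$, so Theorem 1 gives $\mathrm{gain}\asymp L$. ∎
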